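# On the Sharp Optimal Condition for Classifier-Noise-Invariant Conditional Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional generators are often trained on labels predicted by an imperfect classifier. For this purpose Yu et al. proposed the Classifier-Noise-Invariant Conditional GAN (CNI-CGAN), and argued that its exact optimum is the clean distribution up to a permutation of classes. We correct this theorem and strengthen it to a sharp error bound. For every classifier and generator, we bound the distance to the clean distribution linearly in the adversarial loss and in a residual that vanishes under their hypotheses. The constant is governed by a linear program in the unknown confusion matrix $C$, and we determine its exact local value for every $C$. It is finite precisely when the rows of $C$ are distinct, so $C$ may be singular. For $m$ balanced classes with rows $\gamma$ apart, its worst-case value is $\Theta(\ln(1+m\gamma)/\gamma^2)$. We also determine when the auxiliary loss removes the permutation, and give a finite-sample guarantee.

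**Keywords:** PU Learning · Robust Generation · Unknown Label Noise.

## 1 Introduction

Class labels are expensive, while unlabeled samples are cheap. A natural way to train a conditional generator is therefore to fit a classifier on the few labels available, for instance by Positive-Unlabeled (PU) learning, and let it label everything else. The generator then faces label noise of unknown form. The question is whether it can still learn the clean distribution, and how accurately.

When the confusion matrix $C$ is known and invertible, RCGAN [2] bounds the clean total variation error by $\|C^{-1}\|_\infty$ times the adversarial loss. The same architecture was proposed in [3] and extended to uncertain labels in [4]. When $C$ is unknown, it can be identified or estimated from irreducibility [5], scattered posteriors [6], repeated labels [7] or selective classification [8]. These results allow overlapping classes, but impose full rank or diagonal dominance.

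The closest work is that of Yu et al. [1]. Their CNI-CGAN estimates the confusion matrix on the generator's own samples, and their main theorem says that an exactly optimal generator is clean up to a permutation, for any classifier. However, the proof cancels $C$ from a matrix identity, which needs invertibility, and the statement fails for a constant classifier. The theorem also gives no information about approximate optima, and it does not show that training selects the correct permutation.

In this paper, we address these points for the same objective. Firstly, we prove an error bound for all generators, in terms of a *monotone margin* of $C$ that is sharp for every matrix. It shows that, on balanced disjoint classes with class-conditional noise and up to relabeling, CNI-CGAN is within a constant factor as stable as RCGAN supplied with the true $C$. Then we find the worst-case margin up to universal constants, for any number of classes and without a rank condition. Finally, we analyze the full training objective with restricted discriminators, the auxiliary loss and finitely many samples.

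## 2 Our Results

### 2.1 Problem Setting

**Data and Classifier.** There are $m=K+1\ge2$ classes. The clean pair $(x_r,y_r)$ has law $p^r$ and positive class prior $\pi$, and $\Pi=\mathrm{diag}(\pi)$. The oracle label $\mathcal O(x)$ is drawn from a fixed version of $p^r(y\mid x)$. The classes are *disjoint* if this label is deterministic.

The classifier outputs $PU(x)\in[L]$ with law $\eta(x)$. Both labels are drawn independently of everything else given $x$. In [1], $L=m$ and the classifier is *hard*, meaning that $\eta(x)$ is a unit vector. The confusion matrix $C$ has rows $C_a=\mathbb E[\eta(x_r)\mid y_r=a]$. On disjoint classes, we call the classifier *class-conditional* if $\eta(x)=C_{\mathcal O(x)}$.

For a vector or matrix, $\|Z\|$ denotes **half** the sum of its absolute entries. We write $\|Z\|_\infty$ for the largest absolute row sum, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product.

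**CNI-CGAN.** As in the proof in [1], a generator receives $y_g\sim\pi$ and outputs $x_g$. Any family of conditional laws is allowed. Put
$$P^g_{ia}=P(\mathcal O(x_g)=a\mid y_g=i),\qquad \tilde C_i=\mathbb E[\eta(x_g)\mid y_g=i].$$
The corrupted label $\tilde y\sim\tilde C_{y_g}$ is independent of $x_g$ given $y_g$. The adversarial loss is
$$d=\mathrm{TV}\big((x_r,PU(x_r)),\,(x_g,\tilde y)\big).$$
Pinsker's inequality gives $d\le\sqrt{2\,\mathrm{JS}}$, so our upper bounds also cover the Jensen–Shannon loss.

For a permutation $\sigma$, let $p^g_\sigma$ be the law of $(x_g,\sigma(y_g))$. Define
$$\mathrm{err}_\sigma=P(\mathcal O(x_g)\ne\sigma(y_g)),\qquad \mathrm{err}=\min_\sigma\mathrm{err}_\sigma .$$

**The Earlier Optimal Condition.** The theorem of [1] assumes that (a) the classifier does not overfit, (b) $PU(x_g)$ is independent of $y_g$ given $\mathcal O(x_g)$, and (c) the classes are disjoint. It asserts that $d=0$ makes $P^g$ a prior-preserving permutation matrix, and that $p^g=p^r$ if this permutation is the identity. Assumption (a) is automatic for population quantities.

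The argument combines two matrix equations. We work with their residuals,
$$d_0=\|\Pi C-P^{g\top}\Pi\tilde C\|,\qquad \Lambda=\|\Pi(\tilde C-P^gC)\|.$$
Here $d_0$ is the adversarial loss when the discriminator sees only $\mathcal O(x)$ and the label. If (b) holds and $p^g(x)=p^r(x)$, then $\Lambda=0$. For a class-conditional classifier, $\Lambda=0$ for every generator.

Let $\nu$ be the law of $\mathcal O(x_g)$, and put $v=\|\nu-\pi\|$. Data processing gives $v\le d_0\le d$.

### 2.2 Optimal Condition of CNI-CGAN

**The Monotone Margin.** For $\Phi\in[0,1]^{m\times L}$, define
$$\mathrm{gap}_{ab}(\Phi)=\tfrac12\langle\Phi_a-\Phi_b,\,C_a-C_b\rangle,\qquad s(C)=\max_\Phi\min_{a\ne b}\mathrm{gap}_{ab}(\Phi)\in[0,1].$$
This is a linear program. Let $r=\pi_{\max}/\pi_{\min}$. Set $B=1$ if $\pi$ is uniform, and $B=2+2\ln r$ otherwise.

**Theorem 1 (Sharp Optimal Condition of CNI-CGAN).** *Fix any data distribution and any classifier.*

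*(1) Every generator satisfies*
$$s(C)\,\mathrm{err}\le B\,(d_0+2v+\Lambda).$$
*If $s(C)>0$, then also*
$$\min_\sigma\mathrm{TV}(p^r,p^g_\sigma)\le\frac{B}{s(C)}\,(4d+\Lambda).$$

*(2) We have $s(C)>0$ if and only if the rows of $C$ are pairwise distinct. If $C$ is invertible, then $1/s(C)\le\|C^{-1}\|_\infty$.*

*(3) Suppose the classes are disjoint. Let $\mathcal G_0$ be the set of generators with $p^g(x)=p^r(x)$ and $\Lambda=0$. If $s(C)=0$, some member of $\mathcal G_0$ has $d_0=0<\mathrm{err}$. Otherwise*
$$\lim_{\varepsilon\downarrow0}\ \sup\Big\{\frac{\mathrm{err}}{d_0}:G\in\mathcal G_0,\ 0<d_0\le\varepsilon\Big\}=\frac1{2s(C)} .$$
*For a class-conditional classifier, both statements also hold with $d$ in place of $d_0$.*

Appendix A contains the proof. When the rows are distinct and $d=\Lambda=0$, part (1) gives $\mathrm{err}_\sigma=0$ and $p^g_\sigma=p^r$ for some $\sigma$, which must then preserve $\pi$. This is the conclusion of [1], under the weakest possible condition on $C$.

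Some condition is needed. A constant classifier and a generator that samples $p^r(x)$ regardless of its input satisfy (a) and (b) with $d=0$, yet every row of $P^g$ equals $\pi$.

The proof of (1) works for any row-stochastic $\tilde C$. It therefore covers the moving-average estimate used in [1], whose lag enters through $\Lambda$.

**Dependence on the Number of Classes.** Part (2) does not quantify the singular case. The next theorem, proved in Appendix B, does so.

**Theorem 2 (Worst-Case Stability).** *Suppose that $\|C_a-C_b\|\ge\gamma>0$ for all $a\ne b$. Then, for any $L$,*
$$\frac1{s(C)}\le\frac{5\ln(1+m\gamma)}{\gamma^2}.$$
*Conversely, for every $m\ge2$ and $\gamma\in(0,1/2]$, some $m\times m$ confusion matrix with this separation satisfies*
$$\frac1{s(C)}\ge\frac{\ln(1+m\gamma)}{288\,\gamma^2}.$$

At constant separation, the loss is thus amplified by at most a logarithm of the number of balanced classes. By Theorem 1(3), this logarithm cannot be removed.

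**Comparison with RCGAN [2].** Consider balanced disjoint classes and a class-conditional classifier. Theorem 1 bounds the clean error, up to relabeling, by $4d/s(C)$. If the marginals of $x$ match, its proof gives $d/s(C)$. The factor $1/s(C)$ never exceeds the factor $\|C^{-1}\|_\infty$ of [2], and it can stay bounded while the latter diverges (Section 3).

A better analysis of RCGAN cannot reverse this comparison by more than a constant. Appendix A exhibits generators with clean error $t$ whose RCGAN loss, computed with the true $C$, is exactly $t\,s(C)$.

**Unrestricted Discriminators.** We can also describe all solutions of $d=0$ without using (b). The proof is in Appendix C.

**Theorem 3 (All Exact Optima).** *Let $x_g,x_g'$ be conditionally independent outputs for the same $y_g$. For any classifier and generator,*
$$\mathbb E\|\eta(x_g)-\eta(x_g')\|^2\le2\ln(1+L)\,d.$$

*(1) We have $d=0$ if and only if $p^g(x)=p^r(x)$ and $\eta(x_g)=\tilde C_{y_g}$ almost surely.*

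*(2) If the classes are disjoint and $\|\eta(x)-\eta(x')\|\ge\gamma>0$ whenever $\mathcal O(x)\ne\mathcal O(x')$, then*
$$\mathrm{err}\le B\Big(1+\frac{2\ln(1+L)}{\gamma^2}\Big)d.$$

For a hard classifier, $d=0$ forces each generated class to lie inside one *predicted* class. Suppose that the rows of $C$ are distinct and the classifier splits some true class. By Theorems 1 and 3, no generator then satisfies both $d=0$ and (b), so the hypotheses of [1] cannot be met.

The term $\Lambda$ also cannot be dropped from Theorem 1. If such a classifier has label marginal $\pi$, the generator $p^r(x\mid PU(x)=i)$ has $d=0<\mathrm{err}$. To cover hard classifiers, we therefore restrict the discriminators and generators. Theorem 1 permits this because its first bound uses $d_0$ rather than $d$.

### 2.3 The Training Objective

In this subsection, $L=m$ and the classes are disjoint.

**Discriminators and Generators.** Let $\mathcal F$ be a family of $[0,1]$-valued discriminators, and put
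$$d_{\mathcal F}(G)=\sup_{D\in\mathcal F}\big|\mathbb ED(x_r,PU(x_r))-\mathbb ED(x_g,\tilde y)\big|.$$
We make two realizability assumptions.

- The generator family $\mathcal G$ contains the clean generator $G^*$.
- The family $\mathcal F$ contains $(x,j)\mapsto\Phi_{\mathcal O(x),j}$ for every $\Phi\in\{0,1\}^{m\times m}$. These are projection discriminators [9] on the class indicators.

The learner need not know which members these are. Define
$$\omega=\max\Big\{d_{\mathcal F}(G^*),\ \sup_{G\in\mathcal G}\Lambda(G)\Big\}.$$
Both terms measure how well the two families can detect the residual $\eta(x)-C_{\mathcal O(x)}$, in the spirit of multiaccuracy [10]. We always have $\omega\le\sup_x\|\eta(x)-C_{\mathcal O(x)}\|$. Section 3 shows that $\omega$ can also be arbitrarily small for hard classifiers with a constant error rate.

**The Auxiliary Loss.** With the linear measuring function, the objective of [1] takes the form
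$$V(G)=d_{\mathcal F}(G)+\beta\big(\kappa-\tfrac1m\operatorname{tr}\tilde C\big)_+ .$$
Put
$$t_\sigma=\frac1m\sum_iC_{\sigma(i),i},\qquad \Delta=\min(\kappa,t_{\mathrm{id}})-\max_{\sigma\ne\mathrm{id}}t_\sigma .$$
If $\Delta>0$, no two rows of $C$ coincide, since swapping them would preserve $t_{\mathrm{id}}$. Hence $s(C)>0$.

**Theorem 4 (Recovery with the Correct Labels).** *Let $\Delta>0$ and $0<\beta\le m\pi_{\min}s(C)/(6B)$. Suppose $G\in\mathcal G$ satisfies $V(G)\le V(G^*)+\xi$, where $\xi\ge0$ and $\xi+2\omega<\beta\Delta$. Then*
$$d_{\mathcal F}(G)\le2\xi+3\omega,\qquad P(\mathcal O(x_g)\ne y_g)\le\frac B{s(C)}\,(6\xi+10\omega).$$
*In particular, for a class-conditional classifier and unrestricted $\mathcal F$, the minimizers of $V$ are exactly the generators in $\mathcal G$ with $p^g=p^r$.*

Appendix D contains the proof. Exact recovery holds even when $\kappa>t_{\mathrm{id}}$, so that the auxiliary loss is active at the clean solution.

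For uniform $\pi$ and $\mathcal G$ closed under relabeling, $\Delta>0$ is also necessary. Otherwise some relabeling of $G^*$ has the same adversarial loss and no larger auxiliary loss.

**Finite Samples.** Take $n$ i.i.d. real samples, independent of the classifier's training data, and minimize the empirical objective. Generator-side expectations need no data and are taken exactly. The minimizer satisfies $V(G)\le V(G^*)+\xi$, where $\xi$ is twice the uniform deviation of the empirical means over $\mathcal F$. For finite $\mathcal F$, Hoeffding's inequality gives
$$\xi\le\sqrt{2\ln(2|\mathcal F|/\delta)/n}$$
with probability at least $1-\delta$. This takes the place of assumption (a).

## 3 Examples

**Pair-Flip Noise.** Let $m\ge3$ and $C_a=(1-p)e_a+pe_{a+1}$, with indices modulo $m$. Take $\Phi_a=e_a+e_{a+1}$. The gap is $1/2$ for neighboring classes and $1$ for all other pairs, so $1/s(C)\le2$ for every $p$. For even $m$, the matrix $C$ has eigenvalue $1-2p$. Thus $\|C^{-1}\|_\infty\ge1/|1-2p|$, which diverges at $p=1/2$.

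**A Binary PU Classifier.** Let $L=2$, so that $C$ has rank at most two. If the acceptance rates of the $m$ classes differ by at least $\gamma$, then $1/s(C)\le(m-1)/\gamma$ by (6) below. Theorem 1 therefore applies to all $m$ classes with only binary pseudo labels.

**Hard Classifiers with Scattered Errors.** Let $\mathcal F$ and $\mathcal G$ be finite families as in Section 2.3. Partition each class into finitely many cells, each of mass at most $\mu$ under every conditional law of every $G\in\mathcal G$. Fix a stochastic matrix $T$. Give each cell of class $a$ an independent label from $T_a$, and freeze these labels. The result is a hard classifier. Put
$$\varepsilon=\sqrt{\frac\mu2\ln\frac{2(|\mathcal F|+m2^m|\mathcal G|)}\delta}.$$

Each $\mathbb ED(x_r,PU(x_r))$, and each sum $\sum_{j\in A}\tilde C_{ij}$ with $A\subseteq[m]$, is a sum of independent cell contributions. Their squared ranges total at most $\mu$. By Hoeffding's inequality, with probability at least $1-\delta$ all these sums are within $\varepsilon$ of their means.

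On this event, $\|\tilde C_i-(P^gT)_i\|\le\varepsilon$ for all $G$ and $i$. Taking $G=G^*$ gives $\|C_a-T_a\|\le\varepsilon$. The triangle inequality yields $\omega\le2\varepsilon$, and both $s$ and $\Delta$ are within $2\varepsilon$ of their values at $T$.

Suppose $\Delta>0$ at $T$, and fix a sufficiently small $\beta$. As $\mu\to0$, Theorem 4 gives every minimizer of $V$ a label error of $O(B\varepsilon/s(T))$. The classifier's own error stays within $\varepsilon$ of $1-\sum_a\pi_aT_{aa}$.

**Imbalanced Priors.** The factor $\ln r$ in $B$ is needed in the global bound. Arrange disjoint classes on levels $1,\dots,h$ of a binary tree, where $h\ge2$. Level $l$ has $2^l$ classes, each of prior $2^{-l}/h$. Use the perfect classifier, so that $s(C)=1$ and $\Lambda=0$.

Let each input on level $1$ generate its own class, and let every other input generate its parent's class. Then $d=1/h$. A permutation can match at most one of two siblings on each level $l\ge2$, so $\mathrm{err}\ge(h-1)/(2h)$. Hence $\mathrm{err}/d\ge\frac12\log_2r$.

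## 4 Discussion and Conclusion

Our results concern values of the objective, and do not show that gradient training reaches a small value. The lower bounds apply to the CNI-CGAN and RCGAN objectives, not to all possible methods. Theorem 1 remains valid for overlapping classes, but $d$ and $\Lambda$ cannot then both vanish when $s(C)>0$. Whether $\omega$ is small for a given trained classifier is an empirical question that we have not tested.

Within this scope, the stability of CNI-CGAN is governed by the monotone margin. Distinct rows replace invertibility, the local constant is exactly $1/(2s(C))$, and its worst case is $\Theta(\ln(1+m\gamma)/\gamma^2)$.

## Appendix A. Proof of Theorem 1

If the entries of $Z$ sum to zero, then $\|Z\|=\max_\Phi\langle\Phi,Z\rangle$ over matrices $\Phi$ with entries in $[0,1]$.

For a symmetric nonnegative matrix $w$, let $H_w=\mathrm{diag}(w\mathbf 1)-w$ be its Laplacian. Row $a$ of $H_wC$ is $\sum_bw_{ab}(C_a-C_b)$, and its entries sum to zero. Symmetry gives
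$$\langle\Phi,H_wC\rangle=\sum_{a\ne b}w_{ab}\,\mathrm{gap}_{ab}(\Phi).$$
Choosing an optimal $\Phi$, we obtain
$$s(C)\sum_{a\ne b}w_{ab}\le\|H_wC\|.\tag{1}$$
Let $\mathcal W$ be the set of such $w$ with zero diagonal and entries summing to one. The minimax theorem gives
$$s(C)=\max_\Phi\min_{w\in\mathcal W}\langle\Phi,H_wC\rangle=\min_{w\in\mathcal W}\|H_wC\|.\tag{2}$$

Write $J=\Pi P^g$ and $W=P^{g\top}\Pi P^g$. The matrix $W$, which also appears in [1], is the joint law of the oracle labels of two conditionally independent outputs for the same input. It is symmetric and has row sums $\nu$. Its off-diagonal mass is
$$g=1-\operatorname{tr}W=\sum_{i,a}J_{ia}(1-P^g_{ia}).$$

**Lemma 1.** $\mathrm{err}\le B(g+v)$.

For uniform $\pi=\nu$ this is the Marcus–Ree inequality [11], whose argument we extend.

*Proof.* The matrix $M_{ia}=J_{ia}/\max(\pi_i,\nu_a)$ has row and column sums at most one. It is therefore dominated entrywise by a doubly stochastic matrix, which is a mixture of permutation matrices by Birkhoff's theorem. Hence $1-\mathrm{err}\ge\langle J,M\rangle$.

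Let $\rho(t)=(1-t)_+$, and note that $\rho(tt')\le\rho(t)+\rho(t')$ for $t,t'\ge0$. Take expectations over $(i,a)\sim J$. We have
$$M_{ia}=P^g_{ia}\big(1-\rho(\pi_i/\nu_a)\big),\qquad \mathbb E\rho(\pi_a/\nu_a)=\sum_a(\nu_a-\pi_a)_+=v.$$
Thus
$$\mathrm{err}\le g+\mathbb E\rho(\pi_i/\nu_a)\le g+v+\mathbb E\rho(\pi_i/\pi_a).$$
For uniform $\pi$ the last term vanishes.

In general, put $u=\ln(\pi_a/\pi_i)$. Then $\rho(\pi_i/\pi_a)\le u_+$, and
$$\mathbb Eu=\sum_a(\nu_a-\pi_a)\ln\pi_a\le v\ln r.$$
For $1\le t\le r$, we have $\ln t\le(1+\ln t)(1-1/t)\le(1+\ln r)(1-1/t)$. Since $\nu_a/\pi_i\ge P^g_{ia}$, this gives
$$u_-\le(1+\ln r)\,\rho(\pi_a/\pi_i)\le(1+\ln r)\big(\rho(\pi_a/\nu_a)+1-P^g_{ia}\big).$$
Therefore $\mathbb Eu_+=\mathbb Eu+\mathbb Eu_-\le v\ln r+(1+\ln r)(v+g)$. It follows that $\mathrm{err}\le(2+2\ln r)(g+v)$. ∎

**Proof of part (1).** Expanding the right side verifies the identity
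$$H_WC=(\mathrm{diag}(\nu)-\Pi)C+(\Pi C-P^{g\top}\Pi\tilde C)+P^{g\top}\Pi(\tilde C-P^gC).$$
Since $C$ and $P^g$ are row-stochastic, the three terms have norms $v$, $d_0$ and at most $\Lambda$. By (1),
$$s(C)\,g\le d_0+v+\Lambda.\tag{3}$$
Lemma 1 and $s(C)\le1$ now give the first bound.

The laws of $(x_g,\sigma(y_g))$ and $(x_g,\mathcal O(x_g))$ are within $\mathrm{err}_\sigma$ in total variation. The distance from the latter law to $p^r$ equals the distance between the marginals of $x$, which is at most $d$. Thus $\mathrm{TV}(p^r,p^g_\sigma)\le\mathrm{err}_\sigma+d$. The second bound follows from $v\le d_0\le d$ and $B/s(C)\ge1$.

**Proof of part (2).** Equal rows have gap zero for every $\Phi$. If all rows are distinct, $\Phi=C$ makes every gap positive.

Every $w\in\mathcal W$ has $\|H_w\|=1$. For invertible $C$,
$$1=\|H_wCC^{-1}\|\le\|H_wC\|\,\|C^{-1}\|_\infty,$$
and (2) finishes the proof.

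**Proof of part (3).** Let $J$ be any nonnegative matrix with row and column sums $\pi$. On input $i$, let the generator draw a class $a$ with probability $J_{ia}/\pi_i$, and then draw $x_g\sim p^r(x\mid a)$. By disjointness, $P^g=\Pi^{-1}J$. This generator belongs to $\mathcal G_0$ and has $d_0=\|(\Pi-W)C\|$.

For a class-conditional classifier it also has $d=d_0$. Indeed, in both the real and the generated pair, the law of $x$ given the oracle class $a$ and the noisy label is $p^r(x\mid a)$.

Suppose first that $C_a=C_b$ with $a\ne b$. Let both inputs $a$ and $b$ generate $p^r(x\mid y_r\in\{a,b\})$, and leave the other inputs clean. Then $(\Pi-W)C=0$, while $\mathrm{err}>0$.

Now suppose $s(C)>0$. Let $w$ attain the minimum in (2), and take $J=\Pi-tH_w$. For small $t>0$, this matrix is nonnegative and $\mathrm{err}=\mathrm{err}_{\mathrm{id}}=t$. Moreover,
$$W=J\Pi^{-1}J=\Pi-2tH_w+t^2H_w\Pi^{-1}H_w.$$
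Hence $d_0=2t\,s(C)+O(t^2)$, and the limit is at least $1/(2s(C))$.

These generators also give the comparison in Section 2.2. Their clean total variation error is $\|\Pi-J\|=t$. Their RCGAN loss for a class-conditional classifier is $\|(\Pi-J^\top)C\|=t\,s(C)$.

For the reverse inequality, take any $G\in\mathcal G_0$. Let $\sigma$ attain $\mathrm{err}$, and put $\epsilon_i=1-P^g_{i\sigma(i)}\le\mathrm{err}/\pi_{\min}$. Then
$$g\ge\sum_i\pi_i\big(1-(1-\epsilon_i)^2-\epsilon_i^2\big)\ge2\,\mathrm{err}\,(1-\mathrm{err}/\pi_{\min}).$$
Since $v=\Lambda=0$, inequality (3) gives
$$2s(C)\,\mathrm{err}\,(1-\mathrm{err}/\pi_{\min})\le d_0\le d.\tag{4}$$
By part (1), $\mathrm{err}\to0$ uniformly on $\mathcal G_0$ as $d_0\to0$. Thus (4) gives the matching upper bound for both losses. ∎

## Appendix B. Proof of Theorem 2

We use a standard Pinsker-type estimate. Entropy is used in a similar way to bound the variation of martingales of probabilities in [12].

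Let $z,z'$ be nonnegative vectors with sums at most one, and let $u$ be a positive probability vector. Then
$$\frac12\sum_j(z_j-z_j')\ln\frac{z_j+u_j}{z_j'+u_j}\ \ge\ \sum_j\frac{(z_j-z_j')^2}{z_j+z_j'+2u_j}\ \ge\ \|z-z'\|^2.\tag{5}$$
The first step bounds the logarithmic mean by the arithmetic mean. The second is Cauchy–Schwarz, since the denominators sum to at most $4$.

Throughout this appendix, $k=m\gamma$.

**Proof of the upper bound.** Define the rank matrix
$$\Phi^1_{aj}=\frac{\#\{b:C_{bj}<C_{aj}\}}{m-1}.$$
If $C_{aj}>C_{bj}$, then $\Phi^1_{aj}-\Phi^1_{bj}\ge1/(m-1)$. Hence
$$\mathrm{gap}_{ab}(\Phi^1)\ge\|C_a-C_b\|/(m-1).\tag{6}$$
For $k\le1$, this gives $1/s(C)\le k/\gamma^2\le\ln(1+k)/(\gamma^2\ln2)$, as required.

Let $k>1$. Call a pair $a\ne b$ *close* if $\|C_a-C_b\|\le k\gamma$. By (6), every other pair has gap at least $\gamma^2$ under $\Phi^1$. If there are no close pairs, we are done.

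Otherwise, take a spanning tree in each component of the graph of close pairs. For each column $j$, let $U_j\subseteq[0,1]$ be the union, over the edges $ab$ of these trees, of the intervals between $C_{aj}$ and $C_{bj}$. Writing $|\cdot|$ for length, we have
$$0<S:=\sum_j|U_j|\le2(m-1)k\gamma\le2k^2.$$

Compress each column by setting $z_{aj}=|U_j\cap[0,C_{aj}]|\le C_{aj}$. A close pair $a,b$ is joined by a tree path, so $U_j$ contains the whole interval between $C_{aj}$ and $C_{bj}$. Consequently $z_a-z_b=C_a-C_b$ for every close pair.

Put $u_j=|U_j|/S$ and
$$\Phi^2_{aj}=\frac{\ln(1+z_{aj}/u_j)}{\ln(1+S)}\in[0,1],$$
with $\Phi^2_{aj}=0$ when $u_j=0$. In each column, $\Phi^2_{aj}$ is a nondecreasing function of $C_{aj}$, so all gaps of $\Phi^2$ are nonnegative. Applying (5) to the columns with $u_j>0$, every close pair has gap at least $\gamma^2/\ln(1+2k^2)$.

Let $\theta=1/(1+\ln(1+2k^2))$. Every gap of $\theta\Phi^1+(1-\theta)\Phi^2$ is at least $\theta\gamma^2$. Finally, $1\le2\ln(1+k)$ and $1+2k^2\le(1+k)^3$, so $1/\theta\le5\ln(1+k)$.

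**Proof of the lower bound.** By (2), it suffices to exhibit separated rows and a weight $w\in\mathcal W$ with small $\|H_wC\|$. We may use fewer than $m$ rows, provided there are no more columns than rows. To reach size $m\times m$, add unit-vector rows on new columns, pad with zero columns, and extend $w$ by zero.

*The case $k<81$.* Let $n=\min(m-1,\lfloor1/\gamma\rfloor)\ge\min(k,1)/(2\gamma)$. Take the rows $(t\gamma,1-t\gamma)$ for $t=0,\dots,n$. Give weight $1/(2n)$ to each ordered pair of consecutive rows. Only the two end rows of $H_wC$ are nonzero, and $\|H_wC\|=\gamma/n$. Thus
$$\frac1{s(C)}\ge\frac{\min(k,1)}{2\gamma^2}\ge\frac{\ln(1+k)}{10\gamma^2}.$$

*The case $k\ge81$.* The construction rests on a familiar property of regular trees: outward walks from adjacent vertices stay far apart in total variation. Put
$$T=\lfloor\log_{81}k\rfloor\ge1,\qquad n=\lfloor1/(2\gamma)\rfloor\ge1/(4\gamma).$$
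By the Erdős–Sachs theorem [13], for every integer $q\ge3$ there is a $4$-regular graph of girth at least $q$ on at most $3^q$ vertices. Take such a graph with $q=4T$. It has $N\le81^T\le k$ vertices.

Let $\zeta_t(a)$ be the uniform distribution on the vertices at distance $t$ from $a$, and set
$$\mu_a=\frac1T\sum_{t=0}^{T-1}\zeta_t(a).$$
Subdivide every edge into $n$ segments. To the point $p$ at fraction $\lambda$ of the way from $a$ to $b$, assign the row $\mu_p=(1-\lambda)\mu_a+\lambda\mu_b$. There are $N$ columns and $N+2N(n-1)\le N/\gamma\le m$ rows.

*Separation.* Let $p\ne p'$. If $\mu_p$ and $\mu_{p'}$ have disjoint supports, their distance is one. Otherwise choose a vertex $z$ in both supports. The ball of radius $2T-1$ around $z$ in the original graph induces a tree. The edges that carry the tree path from $p$ to $p'$ have endpoints within distance $T$ of $z$. The distributions of these endpoints can therefore be computed inside the tree.

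Each such distribution gives mass $\alpha=(T-1)/(4T)\le1/4$ to each of the four branches at its center. Let the path start along the edge $ab$, heading toward $b$, with $p$ at fraction $\lambda\le1-1/n$. Cut this edge, and let $A$ be the side containing $a$. Then $\mu_a(A)=1-\alpha$ and $\mu_b(A)=\alpha$, so
$$\mu_p(A)=\alpha+(1-\lambda)(1-2\alpha).$$
If $p'$ lies on the same edge, the same formula holds for it with some $\lambda'\ge\lambda+1/n$. If $p'$ lies beyond $b$, then $\mu_{p'}(A)\le\alpha$, because $A$ lies in a single branch at each vertex on that side. In both cases,
$$\|\mu_p-\mu_{p'}\|\ge(1-2\alpha)/n\ge1/(2n)\ge\gamma.$$

*The Laplacian.* The average of $\zeta_t(b)$ over the four neighbors $b$ of $a$ is $\zeta_1(a)$ for $t=0$. For $1\le t<T$, it is $\frac14\zeta_{t-1}(a)+\frac34\zeta_{t+1}(a)$. Summing over $t$ and suppressing the argument $a$,
$$\sum_{b\sim a}(\mu_b-\mu_a)=\frac4T\Big[(\zeta_1-\zeta_0)+\tfrac34(\zeta_T-\zeta_1)-\tfrac14(\zeta_{T-1}-\zeta_0)\Big].$$
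This vector has norm at most $8/T$.

Give weight $1/(4Nn)$ to each of the $4Nn$ ordered adjacent pairs in the subdivided graph. By linearity, the rows of $H_wC$ at interior subdivision points vanish. The $N$ original vertices give
$$s(C)\le N\cdot\frac1{4Nn}\cdot\frac8{nT}=\frac2{n^2T}\le\frac{32\gamma^2}T.$$
Since $1+k\le1+81^{2T}\le e^{9T}$, we have $T\ge\ln(1+k)/9$. This proves the claim. ∎

## Appendix C. Proof of Theorem 3

Define
$$\psi_j(x)=\frac{\ln(1+L\eta_j(x))}{\ln(1+L)}\in[0,1],\qquad h(x,j)=\psi_j(x)-\langle\psi(x),\eta(x)\rangle\in[-1,1].$$
On real pairs, $h$ has mean zero. Its mean on generated pairs is therefore at least $-2d$. Using $\tilde C_{y_g}=\mathbb E[\eta(x_g')\mid x_g,y_g]$ and the exchangeability of $x_g,x_g'$, we obtain
$$\begin{aligned}2d\ge-\mathbb Eh(x_g,\tilde y)&=\mathbb E\langle\psi(x_g),\eta(x_g)-\eta(x_g')\rangle\\&=\tfrac12\mathbb E\langle\psi(x_g)-\psi(x_g'),\,\eta(x_g)-\eta(x_g')\rangle.\end{aligned}$$
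Inequality (5) with $u_j=1/L$ gives the main bound.

**Proof of part (1).** If $d=0$, the marginals of $x$ agree. The bound also makes $\eta(x_g)$ almost surely constant given $y_g$, and this constant is its conditional mean $\tilde C_{y_g}$. Conversely, under the two stated conditions both pairs have law $p^r(dx)\eta_j(x)$.

**Proof of part (2).** We have $\gamma^2g=\gamma^2P(\mathcal O(x_g)\ne\mathcal O(x_g'))\le2\ln(1+L)\,d$. Apply Lemma 1 and $v\le d$. ∎

## Appendix D. Proof of Theorem 4

This is an exact-penalty argument, which is possible because Theorem 1 is linear in the loss.

Put $A=B/s(C)\ge1$, and let $\sigma$ attain $\mathrm{err}$. The assumption on $\mathcal F$ gives $v\le d_0\le d_{\mathcal F}(G)$. By Theorem 1,
$$\mathrm{err}\le A\big(3d_{\mathcal F}(G)+\omega\big).\tag{7}$$
For each $i$,
$$|\tilde C_{ii}-C_{\sigma(i),i}|\le\|\tilde C_i-(P^gC)_i\|+1-P^g_{i\sigma(i)}.$$
Averaging over $i$, and using (7) with $\beta\le m\pi_{\min}/(6A)$, gives
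$$\beta\Big|\tfrac1m\operatorname{tr}\tilde C-t_\sigma\Big|\le\frac{\beta(\Lambda+\mathrm{err})}{m\pi_{\min}}\le\tfrac12d_{\mathcal F}(G)+\tfrac13\omega.$$
Hence
$$V(G)\ge\tfrac12d_{\mathcal F}(G)+\beta(\kappa-t_\sigma)_+-\tfrac13\omega.$$

The clean generator has $\tilde C=C$, so $V(G^*)\le\omega+\beta(\kappa-t_{\mathrm{id}})_+$. For $\sigma\ne\mathrm{id}$,
$$(\kappa-t_\sigma)_+-(\kappa-t_{\mathrm{id}})_+=\min(\kappa,t_{\mathrm{id}})-t_\sigma\ge\Delta.$$
Combining these bounds with $V(G)\le V(G^*)+\xi$ yields
$$\tfrac12d_{\mathcal F}(G)+\beta\Delta\,\mathbb I_{\{\sigma\ne\mathrm{id}\}}\le\xi+\tfrac43\omega<\beta\Delta.$$
Thus $\sigma=\mathrm{id}$ and $d_{\mathcal F}(G)\le2\xi+3\omega$. Substituting in (7) bounds the label error.

For a class-conditional classifier, $\omega=0$. With unrestricted $\mathcal F$ and $\xi=0$, every $G$ with $V(G)\le V(G^*)$ has $d=0$ and $\mathrm{err}_{\mathrm{id}}=0$. Therefore $p^g=p^r$ and $V(G)=V(G^*)$, which proves the last statement. ∎

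## References

1. Yu, B., Sun, K., Wang, H., Lin, Z., Zhu, Z.: On leveraging unlabeled data for concurrent positive-unlabeled classification and robust generation. arXiv:2006.07841
2. Thekumparampil, K.K., Khetan, A., Lin, Z., Oh, S.: Robustness of conditional GANs to noisy labels. NeurIPS (2018)
3. Kaneko, T., Ushiku, Y., Harada, T.: Label-noise robust generative adversarial networks. CVPR (2019)
4. Thekumparampil, K.K., Oh, S., Khetan, A.: Robust conditional GANs under missing or uncertain labels. arXiv:1906.03579 (2019)
5. Katz-Samuels, J., Blanchard, G., Scott, C.: Decontamination of mutual contamination models. JMLR 20 (2019)
6. Li, X., Liu, T., Han, B., Niu, G., Sugiyama, M.: Provably end-to-end label-noise learning without anchor points. ICML (2021)
7. Liu, Y., Cheng, H., Zhang, K.: Identifiability of label noise transition matrix. ICML (2023)
8. de Juan, X., Mazuelas, S., Zhu, Y., Scott, C.: Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829 (2026)
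9. Miyato, T., Koyama, M.: cGANs with projection discriminator. ICLR (2018)
10. Kim, M.P., Ghorbani, A., Zou, J.: Multiaccuracy: black-box post-processing for fairness in classification. AIES (2019)
11. Marcus, M., Ree, R.: Diagonals of doubly stochastic matrices. Quart. J. Math. 10 (1959)
12. Neyman, A.: The maximal variation of martingales of probabilities and repeated games with incomplete information. arXiv:1208.3164 (2012)
13. Erdős, P., Sachs, H.: Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg 12 (1963). See also Exoo, G., Jajcay, R.: Dynamic cage survey. Electron. J. Combin., DS16
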